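# Lower bounds on the width of the bracket between difference-in-differences and lagged-dependent-variable adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences and lagged-dependent-variable adjustment are often reported as the two ends of a bracket for a causal effect. Ding and Li (2019) justify this practice nonparametrically for two periods and ask about longer panels. We determine how fast $K$ pre-treatment periods can narrow the population bracket. We assume a two-way model with independent and identically distributed errors of finite variance, and an independent unit effect with bounded density. We take the worst case over selection rules that satisfy overlap and decrease in the unit effect and the past outcomes. Nonparametric adjustment for all lags always has bias $O(1/K)$. With the best weighted mean of past outcomes as the difference-in-differences baseline, the width is $O(1/K)$ if and only if the errors have a bounded Stein kernel. It is of order $K^{-1/2}$ if and only if their support has a gap. For Student errors with $\nu>2$ degrees of freedom, its exact order is $K^{-\nu/(\nu+2)}$. Allowing all monotone baselines, including medians and trimmed means, improves this only to $K^{-(\nu+1)/(\nu+2)}$. Conditioning on past changes restores the width $O(1/K)$. Under finite Fisher information, this rate is optimal among brackets that are also valid under ignorability.

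## 1 Introduction

Panel data offer two common ways to use past outcomes in causal inference. Difference-in-differences subtracts them and relies on parallel trends. Lagged-dependent-variable adjustment conditions on them and relies on ignorability. Angrist and Pischke (2009) show in linear models that the two methods bracket the true effect when either assumption holds. Ding and Li (2019) replace linearity by conditions of stationarity and stochastic monotonicity. They work with two periods, and leave open the extension to longer panels with both fixed effects and lagged outcomes.

Later work on the bracket mainly concerns the *order* of the estimands. Park and Sasaki (2024, 2026) place a hybrid estimand between the two ends and allow vectors of lags. Demetrescu et al. (2025) show that the regression bracket can fail when heterogeneity and feedback are both present. A recent preprint (arXiv:2612.19704, Section A2.6) gives conditions for bracketing in a one-factor model. A separate literature studies bias under particular forms of selection (Ghanem et al., 2022; Ham and Miratrix, 2022), or uses long histories to remove it (Zhang, 2026). The closest quantitative work is Arkhangelsky and Hirshberg (2023). They relate the bias of synthetic control to the mean squared error of predicting the latent heterogeneity from $K$ past outcomes, which is of order $1/K$ in a two-way model. To our knowledge, the worst-case *width* of the bracket has not been determined.

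The width decides whether a bracket is useful, and calculations with normal errors suggest that it decays as $1/K$. In this paper, we show that this suggestion fails even for independent errors and monotone selection. For the usual baseline, the pre-treatment mean, we find the exact limit of $K$ times a normalized worst-case bias for every error distribution with finite variance. For a given variance, the limit is smallest for normal errors. It is infinite for logistic, Laplace, Student and discrete errors, for which we find the slower rates. For Student errors, we also prove a sharp lower bound that covers every monotone baseline. The selection rules behind these bounds count a unit's past outcomes on one side of a threshold. They satisfy ignorability and have exactly parallel pre-treatment trends. We then give a bracket of width $O(1/K)$, and three examples.

## 2 Setup

### 2.1 Outcomes and selection

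Units are observed in periods $1,\ldots,K+1$, with $K\ge3$. Those with $G=1$ are treated in the last period only, and those with $G=0$ are never treated. Let $p=\mathrm{pr}(G=1)$. We assume integrable outcomes, and the estimand is
$$\tau=E\{Y_{K+1}(1)-Y_{K+1}(0)\mid G=1\}.$$

**Assumption 1 (Two-way model).** $Y_s(0)=\alpha+\lambda_s+\varepsilon_s$ for $s=1,\ldots,K+1$, with constants $\lambda_s$. The unit effect $\alpha$ has mean zero, finite variance, and a density $h$ with $M=\operatorname{ess\,sup}h<\infty$. The errors are independent of each other and of $\alpha$. They have a common distribution function $F$ with mean zero and variance $\sigma^2\in(0,\infty)$.

For $s\le K$, the constant $\lambda_s=E(Y_s)$ is identified, and we subtract it from the outcome. The history is then $Y=(Y_1,\ldots,Y_K)=\alpha\mathbf 1+\varepsilon$, where $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_K)$. Bars denote averages over these $K$ periods, and $S=1-F$.

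**Assumption 2 (Monotone selection).** $\mathrm{pr}(G=1\mid\alpha,\varepsilon,\varepsilon_{K+1})=\pi(\alpha,Y)$, where $\pi$ is non-increasing in every argument and takes values in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/2)$.

Assumption 2 allows selection on the unit effect, on past outcomes, or on both. Non-decreasing rules are handled by changing the sign of the outcome. We write $\pi=1-\eta-(1-2\eta)g$, so that $g=g(\alpha,Y)$ ranges over the non-decreasing measurable functions with values in $[0,1]$.

We hold $(h,F,\eta)$ fixed as $K$ grows, and allow the selection rule to change with $K$. The symbol $\asymp$ means that a ratio is bounded away from zero and infinity, by constants that may depend on $(h,F,\eta)$.

### 2.2 Difference-in-differences

A *baseline* is a function $\phi:\mathbb R^K\to\mathbb R$ with $\phi(y+u\mathbf 1)=\phi(y)+u$ for all $y$ and $u$. It defines the estimand
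$$\tilde\tau_\phi=E\{Y_{K+1}-\phi(Y)\mid G=1\}-E\{Y_{K+1}-\phi(Y)\mid G=0\}.$$
A baseline is *linear* if $\phi(y)=\sum_s w_sy_s$, where the weights sum to one and may be negative. Two-way fixed effects regression uses $\phi(y)=\bar y$. A baseline is *monotone* if it is non-decreasing in every argument. Means, medians and trimmed means are monotone. A monotone baseline is $1$-Lipschitz in the maximum norm, so $\phi(\varepsilon)$ has finite variance.

Because $Y_{K+1}(0)-\phi(Y)=\lambda_{K+1}+\varepsilon_{K+1}-\phi(\varepsilon)$, the bias is
$$\tilde\tau_\phi-\tau=\frac{1-2\eta}{p(1-p)}\,\mathrm{cov}\{g,\phi(\varepsilon)\}.\tag{1}$$
It vanishes if selection depends on $\alpha$ alone. For a monotone baseline it is non-negative, because non-decreasing functions of independent variables have non-negative covariance (Harris, 1960).

### 2.3 Lagged-dependent-variable adjustment

The nonparametric estimand that adjusts for all lags is
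$$\tilde\tau_{\rm LDV}=E(Y_{K+1}\mid G=1)-E\{E(Y_{K+1}\mid G=0,Y)\mid G=1\}.$$
Given overlap, it equals $\tau$ under ignorability, that is, when $Y_{K+1}(0)$ is independent of $G$ given $Y$. The worst-case width of the bracket is
$$W_K(\phi)=\sup_\pi(\tilde\tau_\phi-\tilde\tau_{\rm LDV}),$$
where $\pi$ ranges over the rules in Assumption 2. Let $W_K^{\rm lin}$ and $W_K^{\rm mon}$ be the infima of $W_K(\phi)$ over linear and monotone baselines, respectively.

## 3 Theory

### 3.1 The lower end of the bracket

We first show that the lower end is close to the truth for every error distribution. All proofs are in the appendix.

**Proposition 1.** Under Assumptions 1 and 2, $0\le\tau-\tilde\tau_{\rm LDV}\le4M\sigma^2/(\eta^2K)$.

The sign is a routine consequence of monotonicity. The rate requires no smoothness of $F$ or $\pi$. Define the normalized worst-case bias $B_K(\phi)=\sup_g\mathrm{cov}\{g,\phi(\varepsilon)\}$. Proposition 1 and (1) give
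$$4(1-2\eta)B_K(\phi)\le W_K(\phi)\le\frac{B_K(\phi)}{\eta}+\frac{4M\sigma^2}{\eta^2K}.\tag{2}$$
Any width of larger order than $1/K$ therefore comes from difference-in-differences.

### 3.2 Linear baselines

The functional $B_K(\phi)$ is convex in $\phi$ and invariant to permutations of the periods. Equal weights thus minimize it among linear baselines, and we write $B_K=\sup_g\mathrm{cov}(g,\bar\varepsilon)$ for the minimum. Define
$$T(x)=E\{\varepsilon_1 1(\varepsilon_1>x)\}\ge0,\qquad \kappa=\sup_I\frac{\int_IT(x)\,dx}{\mathrm{pr}(\varepsilon_1\in I)},$$
where $I$ ranges over bounded open intervals, $0/0=0$, and $x/0=\infty$ for $x>0$. If $F$ has a density $f$ that is positive on an interval and zero elsewhere, then $T/f$ is its *Stein kernel* (see Ernst et al., 2020), and $\kappa$ is the essential supremum of this kernel. In general, we say that the Stein kernel is bounded if $\kappa<\infty$.

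Our lower bounds use *count rules*, for which $g$ is a non-decreasing function of $N=\sum_{s\le K}1(Y_s>c)$ for some threshold $c$. Units with more outcomes below $c$ are then more likely to be treated, a repeated version of the dip of Ashenfelter (1978). Under a count rule, ignorability holds. The $K$ centered outcomes are also exchangeable within each group, so pre-treatment trends are exactly parallel.

For bounded open intervals $I$ and $A$ and a number $r>1$, put
$$v=\sup_{t\in I}F(t)S(t),\qquad D=K\,\mathrm{pr}(\varepsilon_1\in I)+2r(Kv)^{1/2}+1,\qquad \rho=\frac{\mathrm{pr}(\alpha\in A)}{|A|+|I|}.\tag{3}$$

**Lemma 1.** Under Assumption 1, there is a count rule $g$ such that, for every linear baseline $\phi$,
$$\mathrm{cov}\{g,\phi(\varepsilon)\}\ge(1-r^{-2})\frac{\rho}{D}\int_IT(t)\,dt.$$

Together with matching upper bounds, Lemma 1 characterizes the fastest and the slowest rates.

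**Theorem 1.** Under Assumptions 1 and 2, $W_K^{\rm lin}\asymp B_K$, and the following hold.

(a) We have $KB_K\le M\kappa$ for every $K$, and
$$\lim_{K\to\infty}KB_K=M\kappa,$$
including when $\kappa=\infty$. Thus $W_K^{\rm lin}=O(1/K)$ if and only if $\kappa<\infty$. Moreover, $\kappa\ge\sigma^2$, with equality if and only if $F$ is normal.

(b) If the support of $F$ is not an interval, then $W_K^{\rm lin}\asymp K^{-1/2}$. If it is an interval, then $W_K^{\rm lin}=o(K^{-1/2})$.

In applications, the lower end is often computed by linear regression. Let $\tilde\tau'_{\rm LDV}$ be the coefficient of $G$ in the population least squares fit of $Y_{K+1}$ on $(1,G,Y)$. The resulting bracket can exclude the truth.

**Corollary 1.** Suppose that Assumption 1 holds with $\kappa=\infty$ and that the treatment effect is constant. There is a sequence of count rules along which $K(\tilde\tau'_{\rm LDV}-\tau)\to\infty$ and $K(\tilde\tau_\phi-\tau)\to\infty$, uniformly over linear baselines $\phi$.

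### 3.3 Monotone baselines

When the errors have heavy tails, it is natural to replace the mean by a robust statistic. We can bound the gain for all monotone baselines at once, under the following condition.

**Condition 1 (Bounded hazards).** $F$ has a density $f$ with $f\le L\min(F,S)$ for a constant $L$.

Condition 1 holds for the logistic, Laplace and Student distributions. By Gronwall's inequality, it implies that $0<F<1$ everywhere.

**Lemma 2.** Suppose that Assumption 1 and Condition 1 hold. Take $r=2$ in (3), and suppose that $KF(t)S(t)\ge4$ on $I$. There is a count rule $g$ such that, for every monotone baseline $\phi$,
$$\mathrm{cov}\{g,\phi(\varepsilon)\}\ge\frac{\rho}{8LD}\int_IF(t)S(t)\,dt.$$

The rules in Lemmas 1 and 2 do not depend on the baseline. The bounds therefore hold even if the analyst chooses the baseline after seeing the population distribution.

**Theorem 2.** Under Assumptions 1 and 2 and Condition 1, $W_K^{\rm mon}=O(1/K)$ if and only if $FS\le Cf$ almost everywhere for some constant $C$.

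This criterion says that $F$ has a positive isoperimetric constant (Bobkov and Houdré, 1997). It admits exponential tails and excludes polynomial tails. For these two cases we obtain exact rates.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $F$ has density $f$.

(a) If $f(x)\asymp(1+|x|)^{-\nu-1}$ on $\mathbb R$ with $\nu>2$, then
$$W_K^{\rm lin}\asymp K^{-\nu/(\nu+2)},\qquad W_K^{\rm mon}\asymp K^{-(\nu+1)/(\nu+2)}.$$

(b) If $f(x)\asymp e^{-|x|}$ on $\mathbb R$, then $W_K^{\rm lin}\asymp(\log K)/K$ and $W_K^{\rm mon}\asymp1/K$.

In Theorems 2 and 3, one monotone baseline attains the upper bounds without knowledge of $F$. It averages the medians of all triples of past outcomes.

The exponents in part (a) have a simple interpretation. A unit has about $KR^{-\nu}$ outcomes below $-R$, and changing $\alpha$ by one changes this count by about $KR^{-\nu-1}$. At $R=K^{1/(\nu+2)}$, this change and the standard deviation of the count are both of order $R$. Selection on the count then responds to transitory shocks as much as to the unit effect, so treated units have about $R$ extra dips. Each dip moves the mean by about $R/K$, and moves even a median by about $1/K$. The biases are $R^2/K$ and $R/K$.

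### 3.4 A bracket with the optimal rate

Ding and Li (2019) state their theory conditionally on covariates. We can take as covariates the past changes $X=(Y_2-Y_1,\ldots,Y_K-Y_{K-1})$. Adjusting for $(Y_K,X)$ gives $\tilde\tau_{\rm LDV}$. The conditional difference-in-differences estimand (Abadie, 2005) is
$$\tilde\tau_{\rm CDID}=E(Y_{K+1}-Y_K\mid G=1)-E\{E(Y_{K+1}-Y_K\mid G=0,X)\mid G=1\}.$$

**Theorem 4.** (a) Under Assumptions 1 and 2, $\tilde\tau_{\rm LDV}\le\tau\le\tilde\tau_{\rm CDID}$ and
$$\tilde\tau_{\rm CDID}-\tilde\tau_{\rm LDV}\le\frac{5M\sigma^2}{\eta^2K}.$$
Suppose instead that the errors, still independent of $\alpha$, form a stationary first-order autoregression with coefficient $\beta\in[0,1)$ and independent innovations distributed as $F$. Then the same conclusions hold with the bound divided by $1-\beta$.

(b) Suppose that $h$ and the error density $f$ are absolutely continuous on $\mathbb R$, with finite Fisher informations $\mathcal I_h$ and $\mathcal I_f$. Consider any method that assigns an interval to each distribution of the observed data. Suppose that the interval contains $\tau$ whenever Assumptions 1 and 2 hold, and also whenever ignorability and overlap hold. Then its worst-case length under Assumptions 1 and 2 is at least
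$$\frac{2(1-2\eta)(\int h^2)^2}{M(\mathcal I_h+K\mathcal I_f)}.$$

In the autoregressive case, $Y_s(0)$ is the sum of a unit effect, a time effect, $\beta Y_{s-1}(0)$ and an innovation. This is a stationary version of the combined model in the discussion of Ding and Li (2019). The interval between $\tilde\tau_{\rm LDV}$ and $\tilde\tau_{\rm CDID}$ meets both coverage requirements of part (b), so its rate is optimal in that class.

The proof of part (a) also shows that the location estimator of Pitman (1939), $\phi(Y)=\bar Y-E(\bar\varepsilon\mid X)$, gives a valid bracket of width $O(1/K)$. The restriction to linear or monotone baselines in Theorem 3 therefore cannot be dropped.

## 4 Examples

### 4.1 Two-point errors

Let $\alpha$ be uniform on $(-1,1)$, let the errors be $\pm1$ with equal probabilities, and let $K$ be odd. Treat a unit with probability $3/4$ if most of its past outcomes are negative, and with probability $1/4$ otherwise. Then $p=1/2$ and $g=1(\bar\varepsilon>0)$. Ignorability holds, so by (1) the bracket with the mean baseline has width
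$$E|\bar\varepsilon|=2^{1-K}\binom{K-1}{(K-1)/2}.$$
This equals $0.273$, $0.161$ and $0.080$ for $K=9$, $25$ and $101$.

For comparison, take standard normal errors and the same $h$ and $\eta=1/4$. Theorem 1 bounds the bias of the mean baseline by $1/K$ under every rule with $p=1/2$, giving $0.111$, $0.040$ and $0.010$.

With the two-point errors, $X$ determines $\varepsilon$ unless all errors are equal. Formula (5) in the appendix then shows that the bracket of Theorem 4 has width $2^{1-K}$.

### 4.2 Laplace errors

For $f(x)=e^{-|x|}/2$, the Stein kernel is $1+|x|$. Thus symmetry, log-concavity and finite moments of all orders do not ensure the rate $1/K$ for linear baselines. The unfavorable rule in Theorem 3(b) uses a threshold of $-\log K+O(1)$, below which a typical unit has only a bounded expected number of outcomes. By Corollary 1, the linear regression bracket can lie entirely above the true effect for large $K$.

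### 4.3 Student errors

With three degrees of freedom, the worst-case widths are of order $K^{-3/5}$ for the best linear baseline and $K^{-4/5}$ for the best monotone baseline. Conditioning on past changes gives $O(1/K)$. To guarantee a small population width $\delta$, the first two methods need on the order of $\delta^{-5/3}$ and $\delta^{-5/4}$ periods. For the third, $O(\delta^{-1})$ periods suffice.

## 5 Discussion

In a two-way model with monotone selection, the two ends of the bracket improve at different worst-case rates. The bias of nonparametric adjustment is controlled by the error variance. The bias of difference-in-differences with a linear baseline depends on the tails and gaps of the error distribution, and parallel pre-treatment trends do not rule out the slow rates.

Our results have three limitations. First, they concern population estimands. Estimating $\tilde\tau_{\rm LDV}$ and $\tilde\tau_{\rm CDID}$ involves regressions of growing dimension, which may change the comparison in finite samples. Second, the lower bounds are worst-case statements for independent errors, and the unfavorable count rules change with $K$. Third, Theorem 4(b) concerns intervals that remain valid under ignorability. An interval that relies entirely on Assumptions 1 and 2 could be shorter.

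## Appendix: Proofs

We repeatedly use the fact that a non-decreasing $k:\mathbb R\to[0,1]$ satisfies $\int\{k(z+u)-k(z)\}\,dz\le u$ for $u\ge0$.

For $x\in\mathbb R^K$, let $\Gamma(x)=E\{g(\alpha,\alpha\mathbf 1+x)\}$, so that $\Gamma(\varepsilon)=E(g\mid\varepsilon)$. The function $\Gamma$ is non-decreasing with values in $[0,1]$. With $k(z)=g(z,z\mathbf 1+x)$, monotonicity of $g$ in its first argument gives
$$0\le\Gamma(x+u\mathbf 1)-\Gamma(x)\le E\{k(\alpha+u)-k(\alpha)\}\le Mu\qquad(u\ge0).\tag{4}$$
In particular, $\Gamma$ is $M$-Lipschitz in the maximum norm.

*Proof of Proposition 1 and Theorem 4(a).* We treat the autoregression, which includes independent errors as the case $\beta=0$. Summing the autocovariances gives $E(\bar\varepsilon^2)\le\sigma^2/\{K(1-\beta)^2\}$.

For $V=X$ or $V=Y$, let $\tilde\tau(V)$ be the formula for $\tilde\tau_{\rm CDID}$ with $V$ in place of $X$. Then $\tilde\tau(Y)=\tilde\tau_{\rm LDV}$. Put $e(V)=\mathrm{pr}(G=1\mid V)$. For integrable $U$,
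$$E(U\mid G=1,V)-E(U\mid G=0,V)=\frac{\mathrm{cov}(G,U\mid V)}{e(V)\{1-e(V)\}}.$$
Take $U=\varepsilon_{K+1}-\varepsilon_K$, whose mean given $(G,\alpha,\varepsilon)$ is $(\beta-1)\varepsilon_K$. Averaging over the treated units gives
$$\tilde\tau(V)-\tau=\frac{(1-\beta)(1-2\eta)}{p}\,E\left\{\frac{\mathrm{cov}(g,\varepsilon_K\mid V)}{1-e(V)}\right\}.\tag{5}$$
Both $p$ and $1-e(V)$ are at least $\eta$. The vector $Y^\circ=Y-\bar Y\mathbf 1=\varepsilon-\bar\varepsilon\mathbf 1$ is a function of $X$.

For $V=X$, inequality (4) gives
$$0\le\mathrm{cov}(g,\varepsilon_K\mid X)=\mathrm{cov}\{\Gamma(\bar\varepsilon\mathbf 1+Y^\circ),\bar\varepsilon\mid X\}\le M\,\mathrm{var}(\bar\varepsilon\mid X).$$
The expectation of the right side is at most $ME(\bar\varepsilon^2)$.

For $V=Y$, let $\alpha^*$ be a conditionally independent copy of $\alpha$ given $Y$. Put $\xi=|\bar Y-\alpha|=|\bar\varepsilon|$ and $\xi^*=|\bar Y-\alpha^*|$. Then
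$$-\mathrm{cov}(g,\varepsilon_K\mid Y)=\mathrm{cov}(g,\alpha\mid Y)=\tfrac12E\{|g(\alpha,Y)-g(\alpha^*,Y)|\,|\alpha-\alpha^*|\mid Y\}\ge0.$$
By exchangeability, replacing the factor $1/2$ by the indicator of $\xi^*\le\xi$ inside the expectation gives an upper bound. On that event, both $\alpha$ and $\alpha^*$ lie in $[\bar Y-\xi,\bar Y+\xi]$. With $k(z)=g(z,z\mathbf 1+Y^\circ)$, it follows that
$$E\{\mathrm{cov}(g,\alpha\mid Y)\}\le E[2\xi\{k(\bar Y+\xi)-k(\bar Y-\xi)\}]\le4ME(\bar\varepsilon^2).$$
For the last step, condition on $\varepsilon$. This fixes $k$ and $\xi$, and leaves $\bar Y$ with density at most $M$. Substituting the two bounds into (5) completes the proof. ∎

*Proof of Lemma 1.* Let $J$ be the set of integers in
$$\left[(K-1)\inf_IS-r(Kv)^{1/2},\ (K-1)\sup_IS+r(Kv)^{1/2}\right].$$
Because $I$ is open, $\sup_IS-\inf_IS=\mathrm{pr}(\varepsilon_1\in I)$, so $|J|\le D$. Define $Z=\sum_{j\in J}1(N>j)$ and $g=Z/D$. This is a count rule, whose threshold $c$ we choose below.

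Condition on $\alpha$ and put $t=c-\alpha$. The variable $N'=\sum_{s=2}^K1(\varepsilon_s>t)$ is binomial with parameters $K-1$ and $S(t)$. Let $q(t)=\mathrm{pr}(N'\in J\mid\alpha)$. Chebyshev's inequality gives $q(t)\ge1-r^{-2}$ for $t\in I$. Since
$$Z=\sum_{j\in J}1(N'>j)+1(\varepsilon_1>t)1(N'\in J),$$
independence and symmetry give, for every $s\le K$,
$$\mathrm{cov}(Z,\varepsilon_s\mid\alpha)=T(t)q(t),\qquad \mathrm{cov}(Z,N\mid\alpha)=KF(t)S(t)q(t).\tag{6}$$
The weights of a linear baseline sum to one, $T\ge0$, and $\varepsilon$ is independent of $\alpha$. Hence
$$\mathrm{cov}\{g,\phi(\varepsilon)\}\ge\frac{1-r^{-2}}{D}\int_Ih(c-t)T(t)\,dt.$$

Finally, let $w\ge0$ be integrable on $I$. As $c$ ranges over the interval $A+I$, which has length $|A|+|I|$, the point $c-t$ covers $A$ for each $t\in I$. Averaging over $c$ shows that some $c$ satisfies
$$\int_Ih(c-t)w(t)\,dt\ge\rho\int_Iw(t)\,dt.\tag{7}$$
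Take $w=T$. ∎

*Proof of Lemma 2.* Use the preceding rule with $r=2$, and choose $c$ by (7) with $w=FS$. Averaging $\phi$ over permutations does not change its covariance with $g$. Convolving it with a smooth symmetric kernel of small support gives another monotone baseline that is uniformly close. We may therefore assume that $\phi$ is symmetric and continuously differentiable. Its partial derivatives are non-negative and sum to one.

Condition on $\alpha$ with $t=c-\alpha\in I$, and let $m(n)=E\{\phi(\varepsilon)\mid N=n\}$. We first bound the growth of $m$ from below. Let $F^-$ and $F^+$ be the distributions of $\varepsilon_1$ given $\varepsilon_1\le t$ and given $\varepsilon_1>t$, with densities $f^-$ and $f^+$. The difference $F^-(x)-F^+(x)$ equals $F(x)/F(t)$ for $x\le t$, and $S(x)/S(t)$ for $x>t$. Condition 1 thus gives
$$F^--F^+\ge(f^-+f^+)/L.$$

For $0\le n\le K-1$, let $\psi_n(x)=E\{\phi(x,U)\}$. Here $U$ has independent coordinates, $n$ of them drawn from $F^+$ and $K-1-n$ from $F^-$. By symmetry, $m(n)=\int\psi_n\,dF^-$ and $m(n+1)=\int\psi_n\,dF^+$. Therefore
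$$m(n+1)-m(n)=\int\psi_n'(x)\{F^-(x)-F^+(x)\}\,dx\ge(d_n^-+d_{n+1}^+)/L,$$
where $d_n^-=\int\psi_n'\,dF^-\ge0$ and $d_{n+1}^+=\int\psi_n'\,dF^+\ge0$.

Given $N=n$, the numbers $d_n^-$ and $d_n^+$ are the mean partial derivatives of $\phi$ in a coordinate below $t$ and above $t$, respectively. Thus $(K-n)d_n^-+nd_n^+=1$ for $1\le n\le K-1$, and
$$m(n+1)-m(n-1)\ge(d_n^-+d_n^+)/L\ge1/(LK).$$
So $m$ is non-decreasing, and $|m(n)-m(n')|\ge(|n-n'|-1)/(2LK)$ for all $n,n'$.

Still conditionally on $\alpha$, equation (6) and the Cauchy–Schwarz inequality give
$$\mathrm{var}(Z)\ge\frac{\mathrm{cov}(Z,N)^2}{\mathrm{var}(N)}\ge\frac9{16}KF(t)S(t)>2.$$
Let $(N^*,Z^*)$ be an independent copy of $(N,Z)$. The variable $Z$ is non-decreasing in $N$, and $|Z-Z^*|\le|N-N^*|$. Hence
$$\begin{aligned}\mathrm{cov}\{Z,\phi(\varepsilon)\}&=\tfrac12E\{|Z-Z^*|\,|m(N)-m(N^*)|\}\ge\frac{E\{|Z-Z^*|(|Z-Z^*|-1)\}}{4LK}\\&\ge\frac{2\,\mathrm{var}(Z)-\{2\,\mathrm{var}(Z)\}^{1/2}}{4LK}\ge\frac{\mathrm{var}(Z)}{4LK}\ge\frac{F(t)S(t)}{8L}.\end{aligned}$$
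For $t\notin I$, the conditional covariance is non-negative by Harris's inequality. Integrate over $\alpha$, divide by $D$, and apply (7). ∎

The upper bounds use one more lemma. It combines the Stein covariance identity with a bound on the sum of the partial derivatives, as in the Russo-type formula for location families of Keller et al. (2012). For a function $a$ with $E\{a(\varepsilon_1)\}=0$ and $E\{a(\varepsilon_1)^2\}<\infty$, write $\bar a=K^{-1}\sum_{s\le K}a(\varepsilon_s)$ and
$$T_a(x)=E\{a(\varepsilon_1)1(\varepsilon_1>x)\}=E[\{a(\varepsilon_1)-a(\varepsilon_2)\}1(\varepsilon_2\le x<\varepsilon_1)].\tag{8}$$

**Lemma 3.** Suppose that Assumptions 1 and 2 hold.

(a) If $T_a(x)\,dx\le C\,dF(x)$ as measures, then $\mathrm{cov}(g,\bar a)\le MC/K$.

(b) Suppose that $a$ is non-decreasing, $F$ has density $f$, and $T_a\le C_Rf$ on $[-R,R]$. If $P_R=\mathrm{pr}(|\varepsilon_1|\le R)\ge1/2$, then
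$$\mathrm{cov}(g,\bar a)\le\frac{2MC_R}{K}+\left[\frac{E\{a(\varepsilon_1)^21(|\varepsilon_1|>R)\}}{K}\right]^{1/2}.$$

*Proof of Lemma 3.* (a) We have $\mathrm{cov}(g,\bar a)=E\{\Gamma(\varepsilon)\bar a\}$. By smoothing, we may assume that $\Gamma$ is continuously differentiable, with $\partial_s\Gamma\ge0$ and, by (4), $\sum_s\partial_s\Gamma\le M$. Write $\Gamma$ as its limit at $\varepsilon_1=-\infty$ plus the integral of $\partial_1\Gamma$. Fubini's theorem gives
$$E\{\Gamma(\varepsilon)a(\varepsilon_1)\}=E\int\partial_1\Gamma(x,\varepsilon_2,\ldots,\varepsilon_K)T_a(x)\,dx\le CE\{\partial_1\Gamma(\varepsilon)\}.$$
The same holds for each coordinate, and we average over the coordinates.

(b) Let $\mu_R=E\{a(\varepsilon_1)\mid|\varepsilon_1|\le R\}$ and $a_R(x)=\{a(x)-\mu_R\}1(|x|\le R)$. Then $a_R$ has mean zero, and $T_{a_R}$ vanishes outside $[-R,R]$. Inside, $P_RT_{a_R}(x)$ is the last expectation in (8) restricted to $|\varepsilon_1|,|\varepsilon_2|\le R$. The integrand is non-negative, so $T_{a_R}\le T_a/P_R\le2C_Rf$. Part (a) therefore applies to $a_R$.

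Since $a$ has mean zero, the Cauchy–Schwarz inequality gives $\mu_R^2P_R^2\le(1-P_R)E\{a(\varepsilon_1)^21(|\varepsilon_1|>R)\}$. Consequently,
$$E\{(a-a_R)(\varepsilon_1)^2\}\le E\{a(\varepsilon_1)^21(|\varepsilon_1|>R)\}/P_R.\tag{9}$$
Bound the covariance of $g$ with $\bar a-\bar a_R$ by (9) and $\mathrm{var}(g)\le1/4$. ∎

*Proof of Theorem 1.* (a) If $\kappa<\infty$, the inequality $T(x)\,dx\le\kappa\,dF(x)$ extends from open intervals to Borel sets. Lemma 3(a) with $a(x)=x$ gives $KB_K\le M\kappa$.

For the lower bound, fix $0<\kappa'<\kappa$. Some interval satisfies $\int_IT>\kappa'\,\mathrm{pr}(\varepsilon_1\in I)$. If we split it into equal open subintervals, one of them satisfies the same inequality, so $I$ can be arbitrarily short. For fixed $I$, $A$ and $r$, we have $D/K\to\mathrm{pr}(\varepsilon_1\in I)$. Lemma 1 gives
$$\liminf_K KB_K\ge(1-r^{-2})\rho\kappa'.$$
Let $r\to\infty$ and $|I|\to0$, and use $\sup_A\mathrm{pr}(\alpha\in A)/|A|=M$. Letting $\kappa'\uparrow\kappa$ proves the limit.

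Since $\int T=\sigma^2$, we have $\kappa\ge\sigma^2$. Equality holds exactly when $F$ has density $f=T/\sigma^2$. This gives $\sigma^2f'(x)=-xf(x)$, so $F$ is normal. Conversely, the normal density satisfies $T=\sigma^2f$. Finally, $\liminf KB_K>0$ and (2) imply $W_K^{\rm lin}\asymp B_K$.

(b) The Cauchy–Schwarz inequality gives $B_K\le\sigma/(2K^{1/2})$. If the support is not an interval, choose $I$ of probability zero with positive probability on each side. Then $T>0$ on $I$ and $D=O(K^{1/2})$, so Lemma 1 gives the matching lower bound.

Now suppose that the support is an interval, and fix $0<\delta\le1/\sigma$. Let $a$ be the centered truncation of the identity function defined in the proof of Lemma 3(b). Inequality (9) needs no density, so we can choose $R$ with $E\{\varepsilon_1-a(\varepsilon_1)\}^2\le\delta^2$. The function $a$ is bounded, with mean zero and variance $\sigma_a^2\le\sigma^2$. For large $K$, put $\theta=\delta K^{-1/2}$ and define the probability distribution $dF_\theta=(1+\theta a)\,dF$.

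The distributions $F_\theta$ and $F$ agree outside $[-R,R]$. Their conditional distribution functions on $[-R,R]$ differ by at most $\theta\sup|a|$. The conditional distribution under $F$ has a compact interval as its support, so its quantile function is uniformly continuous. Quantile coupling on this interval thus couples $F_\theta$ and $F$ within a deterministic distance $\omega_K\to0$. Couple the $K$ coordinates independently, and let $\Lambda=\prod_s\{1+\theta a(\varepsilon_s)\}$. The Lipschitz property of $\Gamma$ gives
$$\mathrm{cov}\{\Gamma(\varepsilon),\Lambda\}=E_{F_\theta}(\Gamma)-E_F(\Gamma)\le M\omega_K.$$
The terms in the expansion of $\Lambda$ are orthogonal, so
$$E(\Lambda-1-K\theta\bar a)^2=(1+\theta^2\sigma_a^2)^K-1-K\theta^2\sigma_a^2\le\delta^4\sigma^4.$$
It follows that $\delta K^{1/2}\mathrm{cov}(g,\bar a)\le M\omega_K+\delta^2\sigma^2/2$, uniformly in $g$. Also, $K^{1/2}\mathrm{cov}(g,\bar\varepsilon-\bar a)\le\delta/2$. Hence $\limsup K^{1/2}B_K\le\delta(\sigma^2+1)/2$, and we let $\delta\to0$. ∎

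*Proof of Corollary 1.* The proof of Theorem 1(a) supplies count rules for which $b_K=-\mathrm{cov}(G,\bar\varepsilon)$ satisfies $Kb_K\to\infty$. By symmetry, every linear baseline has bias $b_K/\{p(1-p)\}\ge4b_K$.

Also by symmetry, the residual from the linear projection of $G$ on $(1,Y)$ is $\tilde G=G-p-\gamma\bar Y$, where $\gamma=\mathrm{cov}(G,\bar Y)/\mathrm{var}(\bar Y)$. We have $|\gamma|\le\{4\,\mathrm{var}(\alpha)\}^{-1/2}$ and $0<\mathrm{var}(\tilde G)\le1/4$. Since $Y_{K+1}(0)=\lambda_{K+1}+\bar Y-\bar\varepsilon+\varepsilon_{K+1}$, partial regression gives
$$\tilde\tau'_{\rm LDV}-\tau=\frac{\mathrm{cov}(\tilde G,-\bar\varepsilon)}{\mathrm{var}(\tilde G)}=\frac{b_K+\gamma\sigma^2/K}{\mathrm{var}(\tilde G)}.$$
Multiplying by $K$ proves the claim. ∎

*Proof of Theorem 2.* Consider the monotone baseline
$$\phi_3(y)=\binom K3^{-1}\sum_{i<j<l}\mathrm{med}(y_i,y_j,y_l).$$
It is a U-statistic with a square-integrable kernel. By the decomposition of Hoeffding (1948), $\phi_3(\varepsilon)-E\{\phi_3(\varepsilon)\}-\bar a$ has second moment $O(K^{-2})$, where
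$$a(x)=3[E\{\mathrm{med}(x,\varepsilon_2,\varepsilon_3)\}-E\{\mathrm{med}(\varepsilon_1,\varepsilon_2,\varepsilon_3)\}].$$
This function is non-decreasing. It is bounded because $\mathrm{med}(x,\varepsilon_2,\varepsilon_3)$ lies between $\varepsilon_2$ and $\varepsilon_3$. Using (8), we obtain
$$B_K(\phi_3)\le\sup_g\mathrm{cov}(g,\bar a)+O(1/K),\qquad T_a\le2\sup|a|\,FS.\tag{10}$$
If $FS\le Cf$, then Lemma 3(a), (10) and (2) give $W_K^{\rm mon}=O(1/K)$.

Otherwise, Lebesgue's differentiation theorem gives, for every $C$, an interval $I$ with $|I|\le1$ and $\int_IFS>C\,\mathrm{pr}(\varepsilon_1\in I)$. For large $K$, we have $KFS\ge4$ on $I$. Fix $A$ with $\rho_0=\mathrm{pr}(\alpha\in A)/(|A|+1)>0$. Lemma 2 gives
$$\liminf_K K\inf_\phi B_K(\phi)\ge\rho_0C/(8L),$$
where the infimum is over monotone baselines. Since $C$ is arbitrary, (2) gives $KW_K^{\rm mon}\to\infty$. ∎

*Proof of Theorem 3.* By (2), it suffices to bound $B_K(\phi)$. Fix $A$ with $\mathrm{pr}(\alpha\in A)>0$, and take $r=2$.

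(a) Integrating the tails gives $F(x)S(x)\asymp(1+|x|)^{-\nu}$ and $T(x)\asymp(1+|x|)^{1-\nu}$. In particular, Condition 1 holds. Put $R=K^{1/(\nu+2)}$ and $I=(-R-1,-R)$. Then $K\,\mathrm{pr}(\varepsilon_1\in I)\asymp R$, and $KFS\asymp R^2$ on $I$, so $D\asymp R$. Lemmas 1 and 2 give lower bounds of orders $R^{-\nu}$ and $R^{-\nu-1}$, respectively.

For the upper bounds, apply Lemma 3(b) with the same $R$. With $a(x)=x$, we can take $C_R=O(R^2)$, which gives
$$B_K=O(R^2/K+R^{1-\nu/2}K^{-1/2})=O(R^{-\nu}).$$
With the bounded function $a$ in (10), we can take $C_R=O(R)$, which gives
$$B_K(\phi_3)=O(R/K+R^{-\nu/2}K^{-1/2})=O(R^{-\nu-1}).$$

(b) Now $F(x)S(x)\asymp e^{-|x|}$ and $T(x)\asymp(1+|x|)e^{-|x|}$, so Condition 1 again holds. With $R=\log K$ and $I=(-R-1,-R)$, we have $D\asymp1$. Lemma 1 bounds $B_K$ below by a multiple of $R/K$. Lemma 3(b) gives
$$B_K=O(R/K+Re^{-R/2}K^{-1/2})=O(R/K).$$
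For monotone baselines, Theorem 2 gives the upper bound, and Lemma 2 with a fixed interval $I$ gives the lower bound. ∎

*Proof of Theorem 4(b).* Let $H$ be the distribution function of $\alpha$, and take $g=H(\alpha)$, so that $p=1/2$. The interval must contain $\tau$.

Now redraw the unobserved $Y_{K+1}(0)$ of each treated unit from the distribution of $Y_{K+1}$ given $G=0$ and its history $Y$. This leaves the observed distribution unchanged and makes ignorability hold. The same interval must therefore contain $\tilde\tau_{\rm LDV}$. Because $H$ is non-decreasing and $M$-Lipschitz, (5) shows that its length is at least
$$\tau-\tilde\tau_{\rm LDV}\ge2(1-2\eta)E[\mathrm{cov}\{H(\alpha),\alpha\mid Y\}]\ge\frac{2(1-2\eta)}{M}E[\mathrm{var}\{H(\alpha)\mid Y\}].$$

We finish with the van Trees argument (Gill and Levit, 1995). The joint density of $(\alpha,Y)$ at $(z,y)$ is $h(z)\prod_sf(y_s-z)$. Its score in $z$ is
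$$U=(h'/h)(\alpha)-\sum_{s\le K}(f'/f)(\varepsilon_s).$$
Finite information makes $h'$ and $f'$ integrable, so $h$ and $f$ are bounded and vanish at infinity. Integration by parts gives $E(U\mid Y)=0$ and $E\{UH(\alpha)\}=-\int h^2$. Independence gives $E(U^2)=\mathcal I_h+K\mathcal I_f$. The Cauchy–Schwarz inequality then yields
$$E[\mathrm{var}\{H(\alpha)\mid Y\}]\ge\frac{(\int h^2)^2}{\mathcal I_h+K\mathcal I_f}.\qquad∎$$

## References

Abadie, A. (2005). Semiparametric difference-in-differences estimators. *Review of Economic Studies*, 72:1–19.

Angrist, J. D. and Pischke, J.-S. (2009). *Mostly Harmless Econometrics*. Princeton University Press.

Arkhangelsky, D. and Hirshberg, D. (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

Ashenfelter, O. (1978). Estimating the effect of training programs on earnings. *Review of Economics and Statistics*, 60:47–57.

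Bobkov, S. G. and Houdré, C. (1997). Isoperimetric constants for product probability measures. *Annals of Probability*, 25:184–205.

Demetrescu, M., Frondel, M., Tomberg, L., and Vance, C. (2025). Fixed effects, lagged dependent variables, and bracketing: Cautionary remarks. *Political Analysis*, 33:378–392.

*Design-robust estimators for causal panel analysis* (2026). arXiv:2612.19704.

Ding, P. and Li, F. (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. *Political Analysis*, 27:605–615.

Ernst, M., Reinert, G., and Swan, Y. (2020). First-order covariance inequalities via Stein's method. *Bernoulli*, 26. arXiv:1906.08372.

Ghanem, D., Sant'Anna, P. H. C., and Wüthrich, K. (2022). Selection and parallel trends. arXiv:2203.09001.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

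Ham, D. W. and Miratrix, L. (2022). Benefits and costs of matching prior to a difference in differences analysis when parallel trends does not hold. arXiv:2205.08644.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

Keller, N., Mossel, E., and Sen, A. (2012). Geometric influences. *Annals of Probability*, 40:1135–1166.

Park, Y. and Sasaki, Y. (2024). Matching ≤ hybrid ≤ difference in differences. arXiv:2411.07952.

Park, Y. and Sasaki, Y. (2026). Choosing a headline estimand from matching, DID, and hybrid designs: A minimax-regret approach. arXiv:2606.20435.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30:391–421.

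Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.
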